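# Quantile Tracking Under Gaussian Random-Walk Drift: Generalized Exponentially Weighted Averages Are Optimal up to a Constant for Every Unimodal Noise Density, and Can Fail with Two Modes

Claude

*Autonomous unpublished manuscript*

## Abstract

In steady state, the exponentially weighted average (EWA) is the best way to follow a Gaussian random walk observed in Gaussian noise. For other noise, the best tracker generally carries a whole posterior distribution, while lightweight quantile trackers carry a few numbers. We study how much this costs when the stream is a Gaussian random walk with step size $\sigma$ plus i.i.d. noise with density $f$. A generalized EWA stores one number and moves it by a fixed function of the latest residual. For every unimodal $f$ and every $\sigma$, we construct one, depending on $f$ and $\sigma$, whose long-run mean squared error for each quantile is within an absolute constant factor of the best estimator with unlimited memory. No smoothness, symmetry or moment condition is needed. The optimal error is of order $\varepsilon^2$, where $\varepsilon^4I(\varepsilon)=\sigma^2$ and $I(\varepsilon)$ is the Fisher information of $f$ smoothed at scale $\varepsilon$.

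If the unimodal density and $\sigma$ are unknown, the same order is attained in the long run with a slowly growing number of extra running averages. Trackers that use only the signs of their residuals lose a power of $\sigma$ for some unimodal noise, such as exponential noise. Finally, unimodality cannot be relaxed to bimodality. For a family of two-mode streams indexed by $L$, the optimal mean squared error is $O(\log^4L)$, while every generalized EWA has mean squared error at least of order $\sqrt L$.

## 1 Introduction

Many monitoring tasks require a running estimate of a quantile of a stream whose distribution keeps moving. Examples are the response times of a server, the losses of a portfolio and the errors of a forecasting model. When observations are frequent, the usual tool is an incremental estimator, which corrects its estimate after each observation and then discards the observation.

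The classical incremental estimators have the form

$$\widehat Q_{n+1}(q)\leftarrow \widehat Q_n(q)+\lambda\left(q-\mathbf 1\{x_n\le \widehat Q_n(q)\}\right),\tag{1}$$

or a multiplicative or randomized version of it [17, 24]. They read one bit from each observation. Hammer, Yazidi and Rue [10] argued that this throws information away. They proposed the estimator QEWA, an exponentially weighted average (EWA) whose weight depends on the residual. They proved convergence of an idealized version on stationary streams and supported its tracking ability by experiments.

With its slowly varying coefficients held fixed, QEWA belongs to the family

$$\widehat Q_{n+1}(q)\leftarrow \widehat Q_n(q)+\psi\big(x_n-\widehat Q_n(q)\big),\tag{2}$$

as do Eq. (1) and the ordinary EWA. We call Eq. (2), with any fixed measurable $\psi$, a *generalized EWA*. It gives $x_n$ the weight $\psi(y)/y$, where $y$ is the residual. We do not require this weight to lie in $[0,1]$.

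The argument of [10] raises a larger question, since Eq. (2) also throws information away by compressing the whole past into one number. How far is the best generalized EWA from the best estimator of any kind?

We answer this for streams that consist of a Gaussian random walk plus i.i.d. noise with a fixed density.

- If the density is unimodal, an explicit generalized EWA is within an absolute constant factor of the optimum, and a scalar equation gives the optimal error up to constants (Theorem 1). The density may be skewed, discontinuous, unbounded or without a mean.
- In the long run, the unimodal density and the step size need not be known, at the price of slowly growing extra memory (Theorem 2).
- Estimators that read only the bits in Eq. (1) can be polynomially worse, however much memory they have (Theorem 3).
- With two modes, every generalized EWA can be polynomially worse than the optimum (Theorem 4).

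Section 2 reviews earlier work. Section 3 presents the estimator, and Section 4 turns it into a data-driven algorithm. Sections 5 and 6 give the two separations. The proofs are in the appendices.

## 2 Related Work

Quantile summaries such as that of Greenwald and Khanna [8] describe all data received so far. Incremental estimators such as Tierney's [22], Frugal [17], DUMIQE [24] and QEWA [10] use constant memory. Liang, Ren and Chen [15] obtain nearly minimax coverage guarantees over broad classes of drift, using stored calibration data. Our drift model is narrower, but we compare with the optimum separately for each noise density.

For a random walk in noise, Muth [19] showed that the EWA is the best linear forecast in steady state. Masreliez [18] and Goggin [6] treated non-Gaussian noise by applying its score function. Related recursions are known in econometrics as score-driven filters [4], and simulations often find them close to filters based on the full model [14]. Recent work gives error bounds [5] and studies their efficiency for small steps [16].

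The closest guarantee that we know of is due to Banerjee and Gurvich [2]. They prove, with rates, that a score-corrected Kalman filter has error ratio tending to one in a range of asymptotic regimes. The noise density is fixed up to scale. It must be positive and four times continuously differentiable, with a finite fourth moment and a regular score. They allow non-Gaussian steps, and their limiting constant is sharp. Our constant is not sharp, but it holds simultaneously for all unimodal densities and all step sizes, including densities with infinite Fisher information.

For a location that does not move, smoothed scores were used by Stone [21], and smoothed Fisher information by Gupta, Lee, Price and Valiant [9]. Compton and Valiant [3] showed that the two-point testing rate is attainable, up to logarithms, for known unimodal noise. Wang and Gao [23] study adaptation to unknown symmetric log-concave noise.

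Our lower bound has to deal with a narrow spike on a broad background. This resembles the planted directed polymer of Kim and Lamacraft [13], and we use a second moment expansion familiar from directed polymers [1]. We also borrow the entropy power method of Nair and Evans [20] and the collision statistic of Goldreich and Ron [7]. Lyapunov drift bounds and minimum distance estimation are used in their standard forms.

## 3 Quantile Estimator Using a Generalized EWA for Unimodal Noise

The stream is

$$x_n=\theta_n+Z_n,\qquad \theta_{n+1}=\theta_n+\xi_n .\tag{3}$$

Here $\theta_1$ is a fixed number, the $Z_n$ have density $f$ and distribution function $F$, the $\xi_n$ are $N(0,\sigma^2)$ with $\sigma>0$, and all these variables are independent. For $0<q<1$, the current quantile is $Q_n(q)=\theta_n+z_q$, where $z_q=F^{-1}(q)$.

An *estimator* computes $\widehat Q_n(q)$ from $x_1,\dots,x_{n-1}$ and independent randomness. It may know $f$, $\sigma$ and $\theta_1$. Its error is

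$$\mathrm{MSE}=\limsup_{N\to\infty}\frac1N\sum_{n=1}^N\mathbb E\big(\widehat Q_n(q)-Q_n(q)\big)^2,$$

and $\mathrm{MSE}^*$ is the infimum over all estimators. The density $f$ is *unimodal* if it is nondecreasing to the left of some point and nonincreasing to the right of it.

Define

$$K_r(y)=\frac{e^{-|y|/r}}{2r},\qquad f_r=f*K_r,\qquad I(r)=\int\frac{(f_r')^2}{f_r},$$

and let $\varepsilon>0$ be any solution of

$$\varepsilon^4I(\varepsilon)=\sigma^2 .\tag{4}$$

A solution always exists (Appendix A.1). Shift $f$ and $\theta_1$ so that $f$ has median zero. Put $M=\max f_\varepsilon$ and $r_j=16^j\varepsilon$, and let

$$\psi=-\varepsilon^2K_\varepsilon*\frac{f_\varepsilon'}{f_\varepsilon}\;+\;\sigma\,\mathrm{sign}\;-\;\frac{\sigma}{\sqrt M}\sum_{j\ge0}2^{-j}\,\frac{K_{r_j}*f_{r_j}'}{\|f_{r_j}'\|_2}.\tag{5}$$

Starting from any fixed $\widehat\theta_1$, the estimator is

$$\widehat\theta_{n+1}\leftarrow\widehat\theta_n+\psi(x_n-\widehat\theta_n),\qquad \widehat Q_n(q)=\widehat\theta_n+z_q .\tag{6}$$

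For each $q$, this is a generalized EWA.

The first term of Eq. (5) is a smoothed score. It acts well near the target, but its restoring force may fade quickly, for example when the information comes from a narrow spike. The sum supplies a restoring force at every larger distance, at a variance cost of $O(\sigma^2)$. The sign term makes the rule stable under small errors in $f$, which Section 4 needs.

**Theorem 1.** *There are absolute constants $c,C>0$ such that the following holds in model (3), for every unimodal density $f$, every $\sigma>0$, every solution $\varepsilon$ of Eq. (4) and every $q\in(0,1)$.*

*(a) For all $N\ge1$, the estimator in Eq. (6) satisfies*

$$\frac1N\sum_{n=1}^N\mathbb E\big(\widehat Q_n(q)-Q_n(q)\big)^2\le C\varepsilon^2+\frac{(\widehat\theta_1-\theta_1)^4}{\sigma^2N}.$$

*(b) Every estimator satisfies, almost surely,*

$$\liminf_{N\to\infty}\frac1N\sum_{n=1}^N\big(\widehat Q_n(q)-Q_n(q)\big)^2\ge c\,\varepsilon^2 .$$

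*Hence $c\varepsilon^2\le \mathrm{MSE}^*\le C\varepsilon^2$, and Eq. (6) has $\mathrm{MSE}\le (C/c)\,\mathrm{MSE}^*$.*

Appendix A contains the proof.

*Remark 1.* The single number $\widehat\theta_n$ serves all $q$ at once, so the estimated quantiles never cross.

### 3.1 Connection to the EWA and the Kalman Filter

For Gaussian noise with variance $\tau^2\gg\sigma^2$, the steady-state Kalman filter is an EWA with weight about $\sigma/\tau$. Its mean squared error is about $\sigma\tau=\sigma/\sqrt I$, where $I=\tau^{-2}$ is the Fisher information. Eq. (4) reads $\varepsilon^2=\sigma/\sqrt{I(\varepsilon)}$. Theorem 1 thus says that Kalman's formula holds, up to a constant, for all unimodal noise once the noise is blurred by the tracking error itself.

## 4 Quantile Estimation Algorithm for Unknown Noise and Step Size

Eq. (5) depends on $f$ and $\sigma$. As in QEWA, we estimate the unknown quantities on a slower time scale. If $t=(t_1,\dots,t_m)$ has sum zero, then

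$$\Phi_{f,\sigma}(t)=\mathbb E\exp\Big(\mathrm i\sum_{l=1}^m t_lx_{n+l}\Big)$$

depends on neither $n$ nor $\theta_1$, so it can be estimated while the stream drifts.

Enumerate the rational zero-sum vectors of all lengths as $t^{(1)},t^{(2)},\dots$. Also enumerate the *candidates* $(h,s)$. Here $s>0$ is rational, and $h$ is a unimodal step density with finitely many rational breakpoints and heights, shifted to have median zero. Start with the first candidate. Stage $k=1,2,\dots$ runs as follows.

- Update $\widehat\theta_n$ and report quantiles by Eqs. (4)–(6), with the current candidate in place of $(f,\sigma)$.
- Meanwhile, for each $j\le k$, estimate $\Phi_{f,\sigma}(t^{(j)})$ by an average $\widehat\Phi_j$ over a predetermined number, at least $k^5$, of disjoint blocks of observations.
- At the end of the stage, switch to the candidate $(\widehat f_k,\widehat\sigma_k)$ that minimizes $\sum_{j\le k}2^{-j}|\Phi_{h,s}(t^{(j)})-\widehat\Phi_j|$ among the first $k$ candidates.

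**Theorem 2.** *There is an absolute constant $C$ such that, in model (3) with any unimodal density $f$ and any $\sigma>0$, this algorithm almost surely satisfies*

$$\limsup_{N\to\infty}\frac1N\sum_{n=1}^N\big(\widehat Q_n(q)-Q_n(q)\big)^2\le C\cdot\mathrm{MSE}^*\qquad\text{for all }q\in(0,1).$$

Appendix B contains the proof.

*Remark 2.* Stage $k$ retains $O(k)$ numbers from the data, and longer stages make $k$ grow as slowly as desired. This count excludes the workspace for evaluating $\psi$ and the candidates. The theorem gives no bound on the learning time, and the search over candidates is not meant to be computationally efficient.

## 5 Comparison with Sign-Based Estimators

Call an estimator *sign-based* if $\widehat Q_n(q)$ depends on the data only through the bits $\mathbf 1\{x_k\le\widehat Q_k(q)\}$, $k<n$. It may store all of them. Eq. (1) and DUMIQE, started from fixed values, are examples.

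**Theorem 3.** *In model (3), suppose that $\kappa_q=\sup_{t\ne0}|F(z_q+t)-q|/|t|$ is finite. Then every sign-based estimator has*

$$\mathrm{MSE}\ge\frac{\sigma\sqrt{q(1-q)}}{2\kappa_q}.$$

The experiments in [10] use $\chi^2$ distributions. Table 1 gives the rates for $\chi^2_\nu$ noise in model (3), where $\nu$ is fixed and the location moves. Appendix C proves the theorem and the table.

| Degrees of freedom | $\mathrm{MSE}^*$ and MSE of Eq. (6) | Lower bound for sign-based estimators |
|---|---|---|
| $0<\nu<4$ | $\sigma^{8/(4+\nu)}$ | $\sigma$ |
| $\nu=4$ | $\sigma/\sqrt{\log(1/\sigma)}$ | $\sigma$ |
| $\nu>4$ | $\sigma$ | $\sigma$ |

*Table 1: Orders of magnitude as $\sigma\to0$, with constants depending on $\nu$ and $q$.*

For exponential noise ($\nu=2$), the generalized EWA attains order $\sigma^{4/3}$, while signs alone cannot beat order $\sigma$. This confirms the intuition of [10] in a strong form.

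## 6 Data Streams with Two Modes

Take a wide Cauchy density and add a small bump followed by an equal dip:

$$f(y)=\frac1{\pi L(1+y^2/L^2)}+\frac aL\,w(y),\qquad w=\mathbf 1_{(-1,0)}-\mathbf 1_{(0,1)},\qquad \sigma^2=\frac1L .\tag{7}$$

For $0<a\le1/20$ and $L\ge1$, this is a density with two modes, at $0$ and at $1$.

**Theorem 4.** *There are absolute constants $a,c,C>0$ such that the following holds for all large integers $L$ and all $q\in(0,1)$. In model (3) with Eq. (7),*

$$\mathrm{MSE}^*\le C\log^4L,$$

*while every generalized EWA of the form (2) has $\mathrm{MSE}\ge c\sqrt L$.*

Appendix D contains the proof. Because the bump and the dip cancel, one observation says almost nothing about their position when that position is uncertain. Pairs of observations do reveal it, since they fall close together slightly more often there. An estimator with more memory can count such pairs.

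## 7 Closing Remarks

For a Gaussian random walk in known unimodal noise, one stored number is enough to track every quantile within a constant factor of the optimum. With two modes, no recursion of the form (2) need come close.

Several questions remain. The constants have not been optimized, and Theorem 2 has no finite-time rate. Our model excludes abrupt switches and changes of shape, both of which occur in the experiments of [10]. It would also be interesting to know whether, for noise with $k$ modes, a simple recursion whose number of registers depends only on $k$ is enough.

## References

[1] T. Alberts, K. Khanin and J. Quastel. The intermediate disorder regime for directed polymers in dimension 1+1. *Ann. Probab.* 42, 2014.

[2] I. Banerjee and I. Gurvich. Goggin's corrected Kalman filter: guarantees and filtering regimes. arXiv:2502.14053.

[3] S. Compton and G. Valiant. Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.

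[4] D. Creal, S. J. Koopman and A. Lucas. Generalized autoregressive score models with applications. *J. Appl. Econometrics* 28, 2013.

[5] S. Donker van Heel, R.-J. Lange, B. van Os and D. van Dijk. Gradient-based filtering under misspecification: stability and error bounds. arXiv:2502.05021.

[6] E. Goggin. Convergence of filters with applications to the Kalman–Bucy case. *IEEE Trans. Inform. Theory* 38, 1992.

[7] O. Goldreich and D. Ron. On testing expansion in bounded-degree graphs. ECCC TR00-020, 2000.

[8] M. Greenwald and S. Khanna. Space-efficient online computation of quantile summaries. *SIGMOD*, 2001.

[9] S. Gupta, J. C. H. Lee, E. Price and P. Valiant. Finite-sample maximum likelihood estimation of location. *NeurIPS*, 2022.

[10] H. L. Hammer, A. Yazidi and H. Rue. Quantile tracking in dynamically varying data streams using a generalized exponentially weighted average of observations. arXiv:1901.04681.

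[11] J. L. Hodges and E. L. Lehmann. Matching in paired comparisons. *Ann. Math. Statist.* 25, 1954.

[12] I. A. Ibragimov. On the composition of unimodal distributions. *Theory Probab. Appl.* 1, 1956.

[13] S. W. P. Kim and A. Lamacraft. The planted directed polymer: inferring a random walk from noisy images. arXiv:2404.07263.

[14] S. J. Koopman, A. Lucas and M. Scharth. Predicting time-varying parameters with parameter-driven and observation-driven models. *Rev. Econ. Stat.* 98, 2016.

[15] J. Liang, Z. Ren and Y. Chen. Optimal training-conditional regret for online conformal prediction. arXiv:2602.16537.

[16] G. Livieri and G. Palmari. Proper-score observation-driven filters: tracking efficiency, estimation, and continuous-time limits. arXiv:2608.02828.

[17] Q. Ma, S. Muthukrishnan and M. Sandler. Frugal streaming for estimating quantiles: one (or two) memory suffices. arXiv:1407.1121.

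[18] C. J. Masreliez. Approximate non-Gaussian filtering with linear state and observation relations. *IEEE Trans. Automat. Control* 20, 1975.

[19] J. F. Muth. Optimal properties of exponentially weighted forecasts. *J. Amer. Statist. Assoc.* 55, 1960.

[20] G. N. Nair and R. J. Evans. Stabilizability of stochastic linear systems with finite feedback data rates. *SIAM J. Control Optim.* 43, 2004.

[21] C. J. Stone. Adaptive maximum likelihood estimators of a location parameter. *Ann. Statist.* 3, 1975.

[22] L. Tierney. A space-efficient recursive procedure for estimating a quantile of an unknown distribution. *SIAM J. Sci. Statist. Comput.* 4, 1983.

[23] Q. Wang and C. Gao. Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749.

[24] A. Yazidi and H. L. Hammer. Multiplicative update methods for incremental quantile estimation. *IEEE Trans. Cybern.* 49, 2019.

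## Appendix A: Proof of Theorem 1

Unless stated otherwise, $c$ and $C$ denote positive absolute constants that may change from line to line.

### A.1 Laplace smoothing

Put $J(r)=r^2I(r)$. Let $E$ be a standard exponential variable independent of $Z$, and let $g_\pm$ be the densities of $Z\pm rE$. Direct differentiation gives $rg_+'=f-g_+$ and $rg_-'=g_--f$ almost everywhere. Therefore

$$f_r=\frac{g_++g_-}2,\qquad rf_r'=\frac{g_--g_+}2,\qquad r^2f_r''=f_r-f,\qquad J(r)=\frac12\int\frac{(g_+-g_-)^2}{g_++g_-}.\tag{8}$$

The partial derivatives of $(s-t)^2/(s+t)$ are bounded by $3$. So $J$ is continuous, $J\le1$, and replacing $f$ by another density $h$ changes $J(r)$ by at most $3\|f-h\|_1$. As $r\to\infty$, the rescaled $g_\pm$ converge in $L^1$ to densities with disjoint supports, so $J(r)\to1$. Hence Eq. (4), which says $\varepsilon^2J(\varepsilon)=\sigma^2$, has a solution.

Fourier transforms show that, for $R\ge r$,

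$$K_R=(r/R)^2K_r+\big(1-(r/R)^2\big)K_r*K_R .\tag{9}$$

Thus $f_R$ is a mixture of translates of $f_r$.

For the rest of Appendix A, rescale so that $\varepsilon=1$ and write $g=f_1$. Then $\int (g')^2/g=\sigma^2\le1$.

**Lemma 1.** *Let $f$ be unimodal.*

*(a) $|g'|\le g$, so $g(y+t)\le e^{|t|}g(y)$.*

*(b) Let $t\ge0$. If $g'(y)<0$, then $g'(y+t)\le e^{-t}g'(y)$. If $g'(y)>0$, then $g'(y-t)\ge e^{-t}g'(y)$.*

*(c) $g'(y)^2\le2\sigma^2g(y)$ for all $y$, and $\sigma^2\le2M$.*

*Proof.* Part (a) follows from Eq. (8).

The convolution of a unimodal density with a log-concave density is unimodal [12], so $g_-$ is unimodal. Since $(e^yg')'=e^yg_-'$, the function $e^yg'(y)$ starts from $0$ at $-\infty$, is first nondecreasing and is then nonincreasing. Once it is negative, it is therefore nonincreasing. This proves the first half of (b), and reflection gives the second.

If $g'(y)<0$, then (b) gives $\sigma^2\ge\int_0^\infty e^{-2t}g'(y)^2/g(y)\,dt$. The case $g'(y)>0$ is symmetric. Finally, $g$ is unimodal by (b), so $\sigma^2\le\int|g'|=2M$. ∎

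By (b), the sets $\{g'>0\}$ and $\{g'<0\}$ are half-lines. For $0<s<M$, the equation $g=s$ thus has exactly two solutions $a_s<b_s$.

### A.2 The upper bound

The error $U_n=\widehat\theta_n-\theta_n$ satisfies $U_{n+1}=U_n+\psi(Z_n-U_n)-\xi_n$. Define the *pull* and the second moment of $\psi$ by

$$p(u)=-\mathrm{sign}(u)\,\mathbb E\psi(Z-u),\qquad v(u)=\mathbb E\psi(Z-u)^2 .$$

**Lemma 2.** *The function in Eq. (5) satisfies $|\psi|\le4$. For all $u$,*

$$p(u)\ge\sigma|2F(u)-1|,\qquad v(u)\le16\sigma^2e^{|u|},\qquad v(u)\le16\sigma^2+4p(u).$$

*For $|u|\ge1$, also $p(u)\ge c\sigma^2|u|^{-3/4}$.*

*Proof.* By reflection, take $u\ge0$. Write Eq. (5) as $\psi=\psi_1+\sigma\,\mathrm{sign}+\sum_j2^{-j}\chi_j$. For bounded $\varphi$, Fubini's theorem and Jensen's inequality give

$$\mathbb E(K_r*\varphi)(Z-u)=\int\varphi(y)f_r(y+u)\,dy,\qquad \mathbb E(K_r*\varphi)(Z-u)^2\le\int\varphi(y)^2f_r(y+u)\,dy .$$

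*Step 1: the score term.* We have $|\psi_1|\le1$. Substituting $s=g(y)$ on each side of the mode, its pull is

$$p_1(u)=\int\frac{g'(y)}{g(y)}g(y+u)\,dy=\int_0^M\big[g(a_s+u)-g(b_s+u)\big]\frac{ds}s .$$

The bracket is nonnegative. Indeed, if $a_s+u\le b_s$, then $g(a_s+u)\ge s\ge g(b_s+u)$. Otherwise both points lie where $g$ decreases.

With $\gamma=|g'|/g\le1$, the same substitution bounds the second moment:

$$v_1(u)\le\int_0^M\big[\gamma(a_s)g(a_s+u)+\gamma(b_s)g(b_s+u)\big]\frac{ds}s .$$

Use $g(b_s+u)\le s$ and $g(a_s+u)\le s+[g(a_s+u)-g(b_s+u)]$. Since $\int_0^M(\gamma(a_s)+\gamma(b_s))\,ds=\sigma^2$, we get $v_1\le\sigma^2+p_1$. Lemma 1(a) also gives $v_1\le e^u\sigma^2$.

Let $D=b_{M/2}-a_{M/2}$ and $J_{\rm low}=\int_{\{g\le M/4\}}(g')^2/g$. We claim that

$$p_1(u)\ge J_{\rm low}/4\qquad\text{for }1\le u\le D.\tag{10}$$

Put $\delta=\log2$ and let $s\le M/4$. Lemma 1(a) gives $a_s+\delta\le a_{M/2}$, and $a_s+\delta\le a_s+u\le b_{M/2}$. By unimodality, $g(a_s+u)\ge g(a_s+\delta)$. Hence

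$$p_1(u)\ge\int_0^{M/4}\big[g(a_s+\delta)-s\big]\frac{ds}s+\int_0^{M/4}\big[s-g(b_s+\delta)\big]\frac{ds}s .$$

By Lemma 1(b), $s-g(b_s+\delta)\ge|g'(b_s)|/2$. The second integral is therefore at least $\frac12\int_{b_{M/4}}^\infty (g')^2/g$. The first equals

$$\int_{-\infty}^{a_{M/4}}\frac{g'(y)}{g(y)}\big[g(y+\delta)-g(y)\big]dy .$$

Here $g'(y)$ and the bracket are both at least $g'(y+\delta)/2$, and $g(y)\le g(y+\delta)$. So it is at least $\frac14\int_{-\infty}^{a_{M/4}}(g')^2/g$. This proves Eq. (10).

*Step 2: the terms $\chi_j$.* Let $r=16^j$. Cauchy–Schwarz and Lemma 1(c) give $|\chi_j|\le\sigma/\sqrt{4Mr}\le1$. By Eq. (9), $f_r\le M$, so $\chi_j$ has second moment at most $\sigma^2$ for every $u$.

The density $\Gamma$ of $Z_1-Z_2$ is even and nonincreasing on $(0,\infty)$ [11]. To see this, write $f$ as an integral of indicators of nested intervals, and note that the overlap of two nested intervals does not increase as one is shifted away. Thus $\Gamma=\int\mathbf 1_{(-t,t)}\,\mu(dt)$ almost everywhere, for a measure $\mu\ge0$ with $\int2t\,\mu(dt)=1$.

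Since $(K_r*K_r)'(y)=-ye^{-|y|/r}/(4r^3)$,

$$\int f_r'(y)f_r(y+u)\,dy=-(K_r*K_r*\Gamma)'(u)=\frac1{4r^3}\int\!\!\int_{|u-t|}^{u+t}se^{-s/r}\,ds\,\mu(dt).$$

Note that $\int_{|u-t|}^{u+t}s\,ds=2ut$. Dividing by $u$ and letting $u\downarrow0$, dominated convergence shows that

$$H(r):=r^3\|f_r'\|_2^2=\frac12\int te^{-t/r}\mu(dt).$$

In particular, $H$ is nondecreasing. Bounding $e^{-s/r}$ below by $e^{-(u+t)/r}$ shows that $\int f_r'(y)f_r(y+u)\,dy\ge ue^{-u/r}\|f_r'\|_2^2$. The pull of $2^{-j}\chi_j$ is therefore at least

$$\sigma\,r^{-3/4}\,\frac ur\,e^{-u/r}\sqrt{H(r)/M}\;\ge0.\tag{11}$$

Next we show that

$$H(r)\ge cM\sigma^2\qquad\text{for }r\ge D.\tag{12}$$

Let $h=K_r*g=K_1*f_r$. Then $h\le M/2+(M/2)D/(2r)\le3M/4$, while $g\ge7M/8$ within distance $1/8$ of a mode of $g$. Integrating $r^2h''=h-g$ over that interval gives $\sup|h'|\ge M/(64r^2)$. The same lower bound holds for $\sup|f_r'|$. Lemma 1(b) at scale $r$ gives $\|f_r'\|_2^2\ge(r/2)\sup|f_r'|^2$. So $H(r)\ge2^{-13}M^2\ge2^{-14}M\sigma^2$.

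*Step 3: combination.* All pulls are nonnegative, and the sign term has pull $\sigma|2F(u)-1|$. The weights $1,1,2^{-j}$ sum to $4$. Hence $|\psi|\le4$ and $v\le4(v_1+3\sigma^2)$, which proves the bounds on $v$.

Let $u\ge1$ and choose $r=16^j\in[u,16u)$. By Eq. (11), the last claim holds whenever $H(r)\ge cM\sigma^2$. There are three cases.

- If $u>D$, apply Eq. (12).
- If $J_{\rm low}\le\sigma^2/2$, then $H(r)\ge H(1)=\int(g')^2\ge(M/4)(\sigma^2/2)$.
- Otherwise, Eq. (10) gives $p(u)\ge\sigma^2/8$. ∎

The next lemma has some slack for use in Appendix B.

**Lemma 3.** *Let $\sigma\le1$ and $A\ge1$. Suppose that a function $\psi$ satisfies:*

*(i) $|\psi|\le A$;*

*(ii) $p(u)\ge-\sigma^2$ and $v(u)\le A\sigma^2e^{A|u|}$ for all $u$;*

*(iii) $p(u)\ge\sigma^2|u|^{-3/4}/A$ and $v(u)\le A(\sigma^2+p(u))$ for $|u|\ge A$.*

*Then, for $k\in\{4,8\}$, all $u$, and a constant $C_A$ depending only on $A$,*

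$$\mathbb E\big(u+\psi(Z-u)-\xi\big)^k-u^k\le\sigma^2\big(C_A-u^{k-2}\big).$$

*Proof.* Constants here may depend on $A$. For $2\le l\le k$, we have $\mathbb E|\psi(Z-u)-\xi|^l\le C(v(u)+\sigma^2)$. By the binomial theorem, the left side is at most

$$-k|u|^{k-1}p(u)+C(1+u^{k-2})(v(u)+\sigma^2).$$

For $|u|\ge A$, (iii) gives $v(u)+\sigma^2\le C|u|^{3/4}p(u)$. So beyond some $R=R(A)$, the expression is at most $-|u|^{k-1}p(u)\le-\sigma^2u^{k-2}$. For $|u|\le R$, it is at most $C\sigma^2$ by (ii). ∎

By Lemma 2, Lemma 3 applies with an absolute $A$. Taking $k=4$ and summing over $n$ gives $\sigma^2\sum_{n\le N}\mathbb EU_n^2\le U_1^4+C\sigma^2N$. Undoing the rescaling proves Theorem 1(a).

### A.3 The lower bound

We split $f$ into a bulk that is hard to distinguish from its translates and a spike that is hard to find. In this subsection, shift $f$ so that $0$ is a mode.

**Lemma 4.** *There are an absolute constant $C_1\ge4$ and a decomposition $f=\phi+\zeta$ into nonnegative functions such that:*

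*(a) $\|\sqrt{\phi(\cdot-t)}-\sqrt\phi\|_2^2\le C_1\sigma^2$ for $|t|\le1$.*

*(b) Either $\zeta=0$, or $\zeta$ vanishes outside $[-1,1]$ and there is $m>0$ with $\phi\ge m$ on $[-2,2]$ and $(\int\zeta)^2/m\le C_1\sigma^2$.*

*Proof.* Unimodality gives $f\ge g_-$ on $(0,\infty)$ and $f\ge g_+$ on $(-\infty,0)$. Hence $f\ge g-|g'|$. For $y>1$, using $f=g-g''$,

$$f(y)\le\int_{y-1}^yf\le g(y)+\int_{y-1}^y|g'|+|g'(y)|+|g'(y-1)|,$$

and symmetrically for $y<-1$.

Let $\zeta_0=(f-g)_+\mathbf 1_{[-1,1]}$ and $\phi_0=f-\zeta_0$. Then

$$|\phi_0(y)-g(y)|\le|g'(y-1)|+|g'(y)|+|g'(y+1)|+\int_{y-1}^{y+1}|g'| .$$

By Lemma 1(a), $\|\sqrt{\phi_0}-\sqrt g\|_2^2\le\int(\phi_0-g)^2/g\le C\sigma^2$. Also $\|(\sqrt g)'\|_2^2=\sigma^2/4$. The triangle inequality gives (a) for $\phi_0$.

Suppose that $g(0)\le8e^2\sigma^2$. Then

$$\|\sqrt f-\sqrt{\phi_0}\|_2^2\le\int_{-1}^1f\le2e\,g(0)\le C\sigma^2,$$

so we can take $\phi=f$ and $\zeta=0$.

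Otherwise take $\phi=\phi_0$ and $\zeta=\zeta_0$. On $[-2,2]$ we have $g\ge8\sigma^2$, so Lemma 1(c) gives $|g'|\le g/2$ there. Thus $\phi\ge m:=g(0)/(2e^2)$ on $[-2,2]$. Finally,

$$\int\zeta=\int_{-1}^1(f-g)+\int_{-1}^1(g-f)_+\le g'(-1)-g'(1)+\int_{-1}^1|g'|\le C\sigma\sqrt{g(0)} .\qquad∎$$

Let $\mathcal G_n$ be generated by $\theta_1,\dots,\theta_n$, $x_1,\dots,x_n$ and the estimator's randomness.

**Lemma 5.** *There are absolute constants $\eta,c>0$ and an integer $W=W(\sigma)$ such that every estimator satisfies*

$$\mathbb P\big(|\widehat Q_n(q)-Q_n(q)|>\eta\mid\mathcal G_{n-W}\big)\ge c\qquad\text{for }n>W.$$

*Proof.* If $\sigma^2>1/C_1$, take $W=1$ and use the independence of $\xi_{n-1}$ from $\mathcal G_{n-1}$. Otherwise take $W=\lfloor1/(2\sigma^2)\rfloor$, so that $1/4\le W\sigma^2\le1/2$.

Condition on $\mathcal G_{n-W}$. Put $S_k=\theta_{n-W+k}-\theta_{n-W}$ for $1\le k\le W$, and $Y_k=x_{n-W+k}-\theta_{n-W}$ for $1\le k<W$. The task is to estimate $S_W$ by a function $T(Y)$. By Kolmogorov's inequality, $\mathcal E=\{\max_k|S_k|\le1\}$ has probability at least $1/2$.

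Let $\alpha=\int\zeta$. Define three measures by their densities with respect to the law of $S$ times Lebesgue measure:

$$P:\ \prod_kf(Y_k-S_k),\qquad P_1:\ \mathbf 1_{\mathcal E}\prod_k\big(\phi(Y_k)+\zeta(Y_k-S_k)\big),\qquad P_0:\ \prod_k\frac{\phi(Y_k)}{1-\alpha}.$$

The true law is $P$. Under $P_1$ only the spike moves, and under $P_0$ nothing moves.

*Comparison of $P$ and $P_1$.* Adding the same nonnegative function to two functions does not increase their Hellinger distance. By Lemma 4(a), on $\mathcal E$ each coordinate has Hellinger affinity at least $1-C_1\sigma^2/2\ge e^{-C_1\sigma^2}$. Hence

$$\int\sqrt{dP\,dP_1}\ge\tfrac12e^{-C_1/2}.\tag{13}$$

*Comparison of $P_1$ and $P_0$.* Let $\Lambda$ be the density of the $(S_W,Y)$-marginal of $P_1$ with respect to that of $P_0$. We show that $\mathbb E_0\Lambda^2\le C$. This is clear if $\zeta=0$.

Otherwise let $R(t)=m^{-1}\int\zeta(y)\zeta(y+t)\,dy$, so that $\int R\le C_1\sigma^2$. For $|s|,|s'|\le1$,

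$$(1-\alpha)\int\frac{(\phi+\zeta(\cdot-s))(\phi+\zeta(\cdot-s'))}{\phi}\le(1-\alpha)\big(1+\alpha+R(s-s')\big)\le1+R(s-s').$$

Let $S$ and $S'$ be conditionally independent walks with a common endpoint. Tonelli's theorem gives

$$\mathbb E_0\Lambda^2\le\mathbb E\prod_{k=1}^{W-1}\big(1+R(S_k-S_k')\big).$$

The difference $S-S'$ is a Gaussian bridge from $0$ to $0$ with step variance $2\sigma^2$. Expand the product. A set of $l$ times cuts $[0,W]$ into gaps $n_0,\dots,n_l\ge1$, and the joint density of the bridge at those times is at most

$$(4\pi\sigma^2)^{-l/2}\Big(\frac{W}{n_0\cdots n_l}\Big)^{1/2}.$$

Some gap is at least $W/(l+1)$. So, for any $\lambda>0$,

$$\sum_{n_0+\dots+n_l=W}\Big(\frac W{n_0\cdots n_l}\Big)^{1/2}\le(l+1)^{3/2}e^\lambda\Big(\sum_{i\ge1}\frac{e^{-\lambda i/W}}{\sqrt i}\Big)^l\le(l+1)^{3/2}e^\lambda\Big(\frac{\pi W}\lambda\Big)^{l/2}.$$

With $\lambda=C_1^2$, we obtain

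$$\mathbb E_0\Lambda^2\le e^\lambda\sum_{l\ge0}(l+1)^{3/2}\Big(\frac{C_1\sigma\sqrt W}{2\sqrt\lambda}\Big)^l\le C .$$

*Conclusion.* Let $G=\{|T(Y)-S_W|\le\eta\}$. Under $P_0$, the variable $S_W$ is independent of $Y$ and is normal with variance at least $1/4$. Thus $P_0(G)\le2\eta$, and Cauchy–Schwarz gives $P_1(G)\le\sqrt{C\eta}$. The left side of Eq. (13) is at most $\sqrt{P_1(G)}+\sqrt{P(G^c)}$. For small enough $\eta$, this forces $P(G^c)\ge c$. ∎

Apply the strong law for bounded martingale differences along each residue class modulo $W$. Almost surely, the times at which the error exceeds $\eta$ have lower density at least $c$. This proves Theorem 1(b), and Fatou's lemma gives $\mathrm{MSE}^*\ge c\varepsilon^2$. ∎

## Appendix B: Proof of Theorem 2

Take $f$ to have median zero. Its support is an interval, so all its quantiles are unique.

*Step 1: the candidates converge.* Disjoint blocks give independent terms. By Chebyshev's inequality and the Borel–Cantelli lemma, almost surely $\max_{j\le k}|\widehat\Phi_j-\Phi_{f,\sigma}(t^{(j)})|\le1/k$ in all late stages. The candidates approximate $(f,\sigma)$ arbitrarily well in $L^1\times\mathbb R$. Hence

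$$\Phi_{\widehat f_k,\widehat\sigma_k}(t)\to\Phi_{f,\sigma}(t)\qquad\text{for every rational zero-sum }t.$$

Let $Z,Z'$ be independent with a unimodal density $h$ of median zero and characteristic function $\varphi_h$. As in Lemma 2, $Z-Z'$ is a mixture of centered uniform variables. Therefore, for $t>0$,

$$1-|\varphi_h(t)|^2\ge\tfrac12\mathbb P(|Z-Z'|>2/t)\ge\tfrac14\mathbb P(|Z|>2/t).$$

Also $\Phi_{h,s}(t,-t)=|\varphi_h(t)|^2e^{-s^2t^2/2}$. Taking $t$ small and rational shows that $(\widehat f_k)$ is tight and $(\widehat\sigma_k)$ is bounded.

Let $(\rho,s)$ be a subsequential limit, with $\rho$ a weak limit. By continuity, $\Phi_{\rho,s}=\Phi_{f,\sigma}$ on all zero-sum vectors. For small $t$, the ratio of the values at $(t,0,-t)$ and $(t,-t)$ is $e^{-s^2t^2/2}$, so $s=\sigma$.

It follows that $(Z_l-Z_1)_{l\ge2}$ has the same law under $\rho$ as under $f$. Its empirical distribution converges almost surely to a translate of the noise law, so $\rho$ is a translate of $f$. Zero is a median of both, so they are equal. Thus $\widehat\sigma_k\to\sigma$ and $\widehat f_k\to f$ weakly.

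Pass to any subsequence whose modes converge in $[-\infty,\infty]$. The distribution functions are convex to the left of their modes and concave to the right, so their derivatives converge almost everywhere. Scheffé's lemma now gives $\|\widehat f_k-f\|_1\to0$. All quantiles converge as well.

*Step 2: late rules satisfy Lemma 3.* Measure lengths in units of $\varepsilon$. The function $J$ of $\widehat f_k$ converges uniformly to that of $f$. The solutions $\widehat\varepsilon_k$ used by the algorithm therefore stay in a compact subset of $(0,\infty)$, and every limit point solves Eq. (4). By Theorem 1, any two solutions of Eq. (4) differ by at most an absolute factor. So eventually $c\le\widehat\varepsilon_k\le C$.

Lemma 2 holds for the $k$th rule under the noise density $\widehat f_k$. Replacing $\widehat f_k$ by $f$ changes its pull and second moment by at most $C\|\widehat f_k-f\|_1$, uniformly in $u$. Under $\widehat f_k$, its pull on $|u|\ge1$ is at least $\widehat\sigma_k\min_\pm|2\widehat F_k(\pm1)-1|$, which has a positive limit. On this set, the pull under $f$ is therefore eventually at least half the pull under $\widehat f_k$. Hence all late rules satisfy (i)–(iii) of Lemma 3 under $f$, with an absolute $A$.

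*Step 3: time averages.* Fix integers $n_0$ and $b$. Let $\mathcal H_n$ be the event that $|U_{n_0}|\le b$ and that the rules used at times $n_0,\dots,n$ satisfy (i)–(iii). It is determined before $Z_n$ and $\xi_n$ are drawn. Lemma 3 with $k=8$ gives

$$\sum_{n=n_0}^N\mathbb E[U_n^6\mathbf 1_{\mathcal H_n}]=O(N).$$

Let $d_n$ be $\mathbf 1_{\mathcal H_n}U_{n+1}^4$ minus its conditional mean given the past. Its conditional variance is at most $C(1+U_n^6)\mathbf 1_{\mathcal H_n}$. Thus $\sum\mathbb Ed_n^2/n^2<\infty$, and $N^{-1}\sum_{n\le N}d_n\to0$ almost surely.

On $\bigcap_n\mathcal H_n$, Lemma 3 with $k=4$ gives

$$\sigma^2\sum_{n=n_0}^NU_n^2\le b^4+C\sigma^2N+\sum_{n=n_0}^Nd_n .$$

By Step 2, these events cover almost every outcome as $n_0$ and $b$ vary. Hence $\limsup N^{-1}\sum_{n\le N}U_n^2\le C$. The quantile offsets converge by Step 1, and $\mathrm{MSE}^*\ge c$ by Theorem 1. ∎

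## Appendix C: Proof of Theorem 3 and Table 1

Assume that $D=\mathrm{MSE}$ is finite, and let $D_n$ be the mean squared error at time $n$. Let $B_n$ consist of the bits before time $n$ and the estimator's randomness. For $n\ge2$, define the entropy power

$$V_n=\frac{e^{2h(\theta_n\mid B_n)}}{2\pi e},$$

where $h$ denotes differential entropy. Then $\sigma^2\le V_n\le D_n$.

Given $\theta_n$ and $B_n$, the $n$th bit has mean $F(z_q+\widehat Q_n(q)-Q_n(q))$. The Kullback–Leibler divergence of Bernoulli$(s)$ from Bernoulli$(q)$ is at most $(s-q)^2/(q(1-q))$. So, given $B_n$, the mutual information between this bit and $\theta_n$ is at most $\beta D_n$, where $\beta=\kappa_q^2/(q(1-q))$.

The conditional entropy power inequality says that adding an independent $N(0,\sigma^2)$ variable raises entropy power by at least $\sigma^2$. Thus $V_{n+1}\ge V_ne^{-2\beta D_n}+\sigma^2$, and

$$\log V_{n+1}-\log V_n\ge\log(1+\sigma^2/D_n)-2\beta D_n .$$

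Average over $2\le n\le N$. The left side tends to zero because $V_{N+1}\le D_{N+1}=O(N)$. The right side is convex and decreasing in $D_n$. Since $D\ge\sigma^2$, Jensen's inequality gives

$$2\beta D\ge\log(1+\sigma^2/D)\ge\frac{\sigma^2}{2D},$$

which proves Theorem 3.

For Table 1, constants may depend on $\nu$. For $t>0$,

$$\Delta(t):=\|\sqrt{f(\cdot-t)}-\sqrt f\|_2^2\le2F(2t)+t^2\int_t^\infty\big((\sqrt f)'\big)^2 .$$

This is $O(t^{\nu/2})$ for $\nu<4$, $O(t^2\log(2+1/t))$ for $\nu=4$, and $O(t^2)$ for $\nu>4$. Eq. (8) and the convexity of squared Hellinger distance give $J(r)\le\mathbb E\Delta(2rE)$. So $J(r)$ has the same upper bounds as $r\to0$. They are matched as follows.

- For $\nu<4$, the density $g_+$ vanishes on the negative half-line. So $J(r)\ge\frac12\mathbb P(Z<rE)\ge cr^{\nu/2}$.
- For $\nu=4$ and small $r$, we have $f_r'(y)\ge c$ and $f_r(y)\le Cy$ on $[r,1]$. So $I(r)\ge c\log(1/r)$.
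- For $\nu>4$ and $r\le1$, Eq. (9) and the convexity of Fisher information give $I(r)\ge I(1)$.

Solving $\varepsilon^2J(\varepsilon)=\sigma^2$ gives the middle column. The last column follows from Theorem 3, since $F$ is Lipschitz near $z_q$. ∎

## Appendix D: Proof of Theorem 4

Let $g$ now denote the Cauchy density in Eq. (7). Then $g/2\le f\le1/L$.

### D.1 Every generalized EWA has a large error

In this subsection, $c$ and $C$ do not depend on $a$. After shifting the argument of $\psi$ by $z_q$, the error follows the chain

$$U_{n+1}=U_n+\psi(Z_n-U_n)-\xi_n .$$

Let $\ell^2=\max(1,\mathrm{MSE})$. We may assume $\ell\le L^{1/4}$.

The chain is Feller because translation is continuous in $L^1$. A limit point of its time-averaged laws is therefore an invariant law $\rho$ with $\int u^2d\rho\le\ell^2$. Invariance gives $\mathbb E|\psi(Z-U)|<\infty$ for $U\sim\rho$, and hence $\int|\psi|g<\infty$. Put

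$$m=\sup_t\rho([t,t+1]),\qquad \Lambda=1+L\int\min(\psi^2,|\psi|)\,g,\qquad S(y)=\int w(y+u)\,d\rho(u).$$

Then $m\ge c/\ell$ and $\int|\psi|g\le2\Lambda/\sqrt L$. We show that, for a small absolute $a$, the inequality

$$\ell/\sqrt L\le am\tag{14}$$

is impossible. This gives $\ell^2\ge ca\sqrt L$, which proves the claim for large $L$.

*Step 1: comparison with a free random walk.* The Cauchy density satisfies $|g(y+u)-g(y)|\le(|u|/L+u^2/L^2)g(y)$. If $|y|>L$ and $w(y+u)\ne0$, then $1/L\le C(u^2/L^2)g(y)$. Hence

$$\Big|f(y+u)-g(y)-\frac aL\,w(y+u)\mathbf 1\{|y|\le L\}\Big|\le C\Big(\frac{|u|}L+\frac{u^2}{L^2}\Big)g(y).\tag{15}$$

Let $V$ have bounded first and second derivatives, and write $\bar V(u)=\mathbb EV(u-\xi)$. For independent $U\sim\rho$, $Y\sim g$ and $\xi$, define

$$\mathcal A(V)=\mathbb EV(U+\psi(Y)-\xi)-\mathbb EV(U),\qquad T_V(y)=\int w(y+u)\bar V'(u)\,d\rho(u).$$

Invariance says that

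$$\mathcal A(V)=-\iint\big(f(y+u)-g(y)\big)\big[\bar V(u+\psi(y))-\bar V(u)\big]\,dy\,d\rho(u).$$

The remainder in Eq. (15) contributes at most $C\|V'\|_\infty\ell\Lambda L^{-3/2}$.

In the term containing $w$, replace the bracket by $\bar V'(u)\psi(y)\mathbf 1\{|\psi(y)|\le1\}$. This changes the bracket by at most $(\|V'\|_\infty+\|V''\|_\infty)\min(\psi^2,|\psi|)$. We also have

$$\int|w(y+u)|\,d\rho(u)\le2m,\qquad \int_{-L}^L\min(\psi^2,|\psi|)\,dy\le C\Lambda .$$

Cauchy–Schwarz and Eq. (14) now give

$$L|\mathcal A(V)|\le Ca\Big(\sqrt\Lambda\,\|T_V\|_2+(\|V'\|_\infty+\|V''\|_\infty)\,m\Lambda\Big).\tag{16}$$

*Step 2: $\rho$ oscillates little.* Let $\tau(y)=(1-|y|)_+$, so that $\tau'=w$, and take $V=\tau*\tau*\rho$. Then $\|V'\|_\infty+\|V''\|_\infty\le Cm$.

We have $V'=\tau*(w*\rho)$ and $\|w*\rho\|_2=\|S\|_2$. Moreover, $|T_V(y)|$ is at most $2m$ times the integral of $|\overline{w*\rho}|$ over $[-y-2,-y+2]$. Thus $\|T_V\|_2\le Cm\|S\|_2$.

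With hats denoting Fourier transforms,

$$-\mathcal A(V)\ge\frac1{2\pi}\int|\hat\tau|^2|\hat\rho|^2\big(1-e^{-\sigma^2\omega^2/2}\big)\,d\omega\ge c\sigma^2\int_{|\omega|\le1/\sigma}|\hat w|^2|\hat\rho|^2\,d\omega .$$

Since $|\hat w(\omega)|\le4/|\omega|$, this yields $-L\mathcal A(V)\ge c\|S\|_2^2-C\sigma$. By Eq. (14), $\sigma\le m/\ell\le Cm^2$. Eq. (16) therefore gives $\|S\|_2^2\le C(m\sqrt\Lambda\,\|S\|_2+m^2\Lambda)$, so

$$\|S\|_2\le Cm\sqrt\Lambda .\tag{17}$$

*Step 3: a convex test function.* Choose $t$ with $\rho([t,t+1])\ge m/2$, and let $V''=\mathbf 1_{[t-3,t+4]}$. Fix $V'(-\infty)=0$ if $\int\psi g\ge0$, and $V'(+\infty)=0$ otherwise. In both cases $\bar V'(u)\int\psi g\ge0$ for all $u$.

The quantities $\bar V(u)-V(u)$ and $\bar V(u+s)-\bar V(u)-s\bar V'(u)$ are nonnegative. For $u\in[t,t+1]$, they are at least $c\sigma^2$ and $c\min(s^2,|s|)$, respectively. Hence $L\mathcal A(V)\ge cm\Lambda$.

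On the other hand,

$$|T_V(y)|\le7|S(y)|+2m\int_{-y-1}^{-y+1}\bar V'',$$

so $\|T_V\|_2\le Cm\sqrt\Lambda$ by Eq. (17). Eq. (16) gives $cm\Lambda\le Cam\Lambda$, which is false for a small absolute $a$. Fix such an $a\le1/20$.

### D.2 An estimator with a small error

It suffices to estimate $\theta_n$. Put

$$R=\lceil100\log L\rceil,\qquad T=\lceil C_2\log^2L\rceil,\qquad B=\lceil5\sqrt{RT\log L}\,\rceil,$$

where $C_2$ is a large constant. Then $B=O(\log^2L)$, and $B/T$ can be made small by increasing $C_2$. Split the last $RTL$ observations into $R$ epochs, each with $T$ blocks of length $L$. Until that many observations are available, output $\theta_1$.

Call a block *calm* if $\theta$ stays within $1/10$ of its first value in that block. Blocks are calm independently, each with probability at least some absolute $2p_0>0$. With probability $1-O(L^{-10})$, every epoch has at least $p_0T$ calm blocks, and the path stays within $B$ of $\theta_n$ throughout. Condition on such a path. The observations are then independent.

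A *window* is a union of $4B$ consecutive cells $[j,j+1)$, $j\in\mathbb Z$. Its *count* in an epoch is the number of ordered pairs of distinct observations that lie in the same block and in the same cell of the window. Each observation hits a given cell with probability at most $1/L$. Only pairs that share an observation are correlated, so the count has variance at most $CBT$.

One block contributes $\sum_j\lambda_j^2-O(B/L)$ to the mean count, where $\lambda_j$ is its expected number of observations in cell $j$. Consider two kinds of windows.

- If the window is farther than $B+1$ from $\theta_n$, then $\lambda_j\le1/\pi$. Its mean count is at most $4BT/\pi^2$.
- If the window contains $[\theta_n-B-1,\theta_n+B+1]$, then $\lambda_j=1/\pi+a\delta_j+O(B^2/L^2)$. Here $\delta_j$ is the block average of $\int_j^{j+1}w(x-\theta_k)\,dx$, and $\sum_j\delta_j=0$.

The vector $(\int_j^{j+1}w(x-\theta)\,dx)_j$ has three consecutive entries $1-s$, $2s-1$, $-s$ and is otherwise zero, where $s$ is the fractional part of $\theta$. Its Euclidean norm is at least $1/\sqrt2$, and it is $\sqrt6$-Lipschitz in $\theta$. Thus $\sum_j\delta_j^2\ge1/5$ in a calm block. A window of the second kind therefore has mean count at least $4BT/\pi^2+a^2p_0T/5-o(T)$.

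Flag a window if its count exceeds $4BT/\pi^2+a^2p_0T/10$ in more than half of the epochs. For large $C_2$, Chebyshev's inequality shows that each epoch misclassifies a window of either kind with probability at most $1/4$. By Hoeffding's inequality, the majority is wrong with probability at most $e^{-R/8}\le L^{-12}$.

Let $\widetilde x$ be the median of the last $L$ observations. Output the center of any flagged window centered within $2L$ of $\widetilde x$, or $\widetilde x$ itself if there is none. Unconditionally, binomial tail bounds give

$$\mathbb P(|\widetilde x-\theta_n|>L)=O(L^{-10}),\qquad \mathbb E(\widetilde x-\theta_n)^4=O(L^4).$$

A union bound over the $O(L)$ windows centered within $3L$ of $\theta_n$ shows that the error is at most $4B$, except with probability $O(L^{-10})$. The error never exceeds $2L+|\widetilde x-\theta_n|$. By Cauchy–Schwarz, the exceptional event contributes $O(L^{-3})$ to the mean squared error. Hence

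$$\mathrm{MSE}^*\le16B^2+O(L^{-3})\le C\log^4L .\qquad∎$$
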